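# Feature-Budgeted Trees with a Cost Guarantee Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision trees for *prediction-time cost reduction*, where a feature is paid for the first time it is read. Nan, Wang and Saligrama (2015) showed that a greedy tree on $n$ examples has max-cost within $O(\log n)$ of the optimum, provided the impurity is admissible and the optimal tree never reuses a feature. We replace the sample size by the dimension of the data. Suppose the examples have VC dimension $d$ with respect to the available classifiers, and some tree with $s$ classifiers and zero-impurity leaves has max-cost $T$. For the threshold-Pairs impurity, with the threshold and the number of classes fixed, we find in expected polynomial time such a tree with max-cost $O(\min\{\log n,\ d\log(sd+1)\})\cdot T$ and at most $(sd+1)^{O(d)}$ leaves. Features may be reused freely, and the method extends to impurities that are not supermodular. The order $d\log s$ is optimal: for every fixed $d\ge3$ and $\gamma>0$, the ratio $(d-1-\gamma)\ln s$ is NP-hard to achieve.

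## 1 Introduction

When features are expensive to measure or compute, a classifier should read few of them on each input. Decision trees suit this purpose, since an example pays only for the features on its own path. Nan et al. (2015) build budgeted random forests from such trees. Their main theorem bounds the max-cost of each tree by $O(\log n)$ times the optimum, for every *admissible* impurity. Admissibility requires in particular monotonicity, supermodularity and polynomial growth. The theorem also assumes that no feature appears twice on a path of the optimal tree.

This guarantee weakens as data accumulate. Even when a fixed small tree explains all the labels, the cost of the greedy tree can grow without bound (Section 3). Set cover hardness rules out $o(\log n)$ in general, so a better order of growth requires a different parameter.

We propose an algorithm whose guarantee depends on two such parameters. One is the number $s$ of classifiers in the tree we compete against. The other is the largest number $d$ of classifiers that take every combination of values on the data. With $k$ classes and the threshold-Pairs impurity with threshold $\alpha$, which is the impurity used by Nan et al., our ratio is
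$$O\big(\min\{\log n,\ \ d\log(sd(\alpha+2))+\log k\}\big).$$
The second expression involves neither the number of examples nor the number of features. We make no assumption about feature reuse. The size of our tree is also bounded independently of $n$, so the tree generalizes.

The algorithm keeps a weight on every classifier. It samples a small dictionary of classifiers and grows a tree using only these. A small dictionary cuts the data into few cells, and a potential defined on the cells makes the tree cheap. If growth gets stuck, we identify a set of classifiers that has small weight and yet contains a classifier of the competing tree. We double those weights and start again.

**Related Work:** For the Pairs impurity, logarithmic max-cost bounds were proved by Moshkov (2010) and Saettler et al. (2014). Nan et al. (2015), the closest work to ours, extend them to admissible impurities. Cicalese et al. (2014) obtain $O(\log n)$ for worst and expected cost together. Szyfelbein (2026) gives a simple algorithm with ratio $3.65\log_2n$ for worst-case identification, and Bshouty and Makhoul (2018) give bounds through the extended teaching dimension. For Pairs, merging indistinguishable examples turns $\log n$ into $O(d\log|\mathcal G|)$, where $\mathcal G$ is the list of all classifiers. This does not help for stumps on real features, whose number grows with $n$.

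Our tools have known sources. Weight doubling is due to Clarkson (1993) and Brönnimann and Goodrich (1995), who used it for set cover in bounded VC dimension. Applied directly to pairs of examples, it finds a small separating dictionary but gives no logarithmic bound on the cost of a path. We also use double sampling (Haussler and Welzl, 1987), Maurey's sparsification of convex combinations (Pisier, 1981), and products of residuals to express a disjunction (Guillory and Bilmes, 2011). The new ingredients are the potential on cells and the proof that a sampled dictionary keeps offering good cost-weighted splits when features can be reused.

## 2 Trees from Reweighted Dictionaries

Let $S$ be a set of $n\ge2$ examples from $k$ classes, and let $n_G^j$ count the examples of class $j$ in $G\subseteq S$. Each of $m$ features $t$ has a cost $c(t)>0$ and a nonempty list $\mathcal G_t$ of binary classifiers, given by their values on $S$. Let $\mathcal G$ be the disjoint union of these lists. A classifier with more outcomes can be replaced by the indicators of its outcomes.

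A tree $D$ has a classifier at each internal node, and every node is reached by some example. An example pays once for each distinct feature on its path. The *max-cost* $Cost(D)$ is the largest such payment.

For $U\subseteq\mathcal G$, a *$U$-cell* is a maximal set of examples on which every classifier of $U$ is constant. The instance has *dimension at most $d$*, where $d\ge1$, if no $U$ with $|U|>d$ has $2^{|U|}$ cells. This always holds for $d=\lfloor\log_2n\rfloor$. By Sauer's lemma (1972), every $U$ has at most $(|U|+1)^d$ cells. For example, stumps on any number of linear functions of a latent vector in $\mathbb R^d$ have dimension at most $d$.

An impurity $F\ge0$ is *count-based* if it is monotone, $F(\emptyset)=0$, and $F(G)$ depends only on $(n_G^1,\dots,n_G^k)$. We call $G$ *pure* if $F(G)=0$, and we assume that this can be tested in polynomial time. The impurity has *arity* $b$ if every impure set has an impure subset drawn from at most $b$ classes.

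For $0<\eta\le1/2$, we call $G$ *$\eta$-pure* if deleting $\lfloor\eta n_G^j\rfloor$ examples of each class $j$ leaves a pure set. Section 2.3 shows how to choose $\eta$ so that this is exact purity.

Throughout this section, $F$ is count-based with arity $b$. We compete against an unknown tree $D^*$ that has pure leaves, at most $s\ge1$ distinct classifiers, and $Cost(D^*)\le T$.

### 2.1 Our Algorithm

**During Training:** The inputs are $T,s,d,\eta$. Section 2.4 removes the need to know the first three. With absolute constants $C_1,C_2$ fixed in the Appendix, set
$$\zeta=\frac{bsd}{\eta},\qquad v=\lceil C_1\zeta^3\rceil,\qquad q=\lceil C_2\zeta^6\rceil,\qquad \delta=\frac{\eta}{32bs^2},\qquad N=\min\{n,(qv+1)^d\}.$$
The *price* of feature $t$ is $p(t)=c(t)/T+1/s$. The distinct features on any path of $D^*$ have total price at most 2.

*Dictionary.* Let $z$ be a probability distribution on $\mathcal G$, and put $z_t=z(\mathcal G_t)$. A set $U_t\subseteq\mathcal G_t$ is a *net* if any two examples $x,y$ in one $U_t$-cell satisfy
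$$z\{g\in\mathcal G_t: g(x)\ne g(y)\}\le\delta z_t. \tag{1}$$
We draw a net for every feature, and then a set $M$ of features. The dictionary is $U=\bigcup_{t\in M}U_t$. Let $N_U$ be its number of cells.

*Potential.* A *condition* is a pair $e=(j,a)$, where $j$ is a class, $a\le n_S^j$, and $a=\lceil i\eta h/2\rceil$. Here $h$ ranges over the positive class-$j$ counts of $U$-cells, and $i$ over the integers with $1\le i\le2N_U/\eta$.

Form $W_e$ by taking $2a$ examples of class $j$ from each $U$-cell, or all of them if the cell has fewer. Define
$$\sigma_e(X)=\frac{[\,|X\cap W_e|-a+1\,]_+}{a},$$
where $[y]_+=\max(y,0)$. The condition is *active* at $G$ if $a-1<(1-\eta/2)|G\cap W_e|$.

A *term* is a nonempty set of at most $b$ conditions $(j,a_j)$, with distinct classes, such that the counts $a_j$ describe an impure set. A term is active if all its conditions are. Put
$$P_G(X)=\sum_{\text{terms }\tau\text{ active at }G}\ \prod_{e\in\tau}\sigma_e(X),\qquad P(G)=P_G(G).$$
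When $P(G)>0$, let $H_G(X)=P_G(X\cap G)/P(G)$ for $X\subseteq S$.

*Gains and suspects.* For a function $H$ on subsets of $S$, the minimax *gain* of feature $t$ is
$$\Gamma_H(t)=1-\max_{U_t\text{-cells }V}H(V).$$
Choose a maximizing cell $V_t$ and an example $x_t\in V_t$. For $g\in\mathcal G_t$, let $X_g=\{x\in V_t:g(x)\ne g(x_t)\}$. We call $g$ a *suspect* for $H$ if
$$\Gamma_H(t)\ge \frac{p(t)}4\qquad\text{or}\qquad 1-H(S\setminus X_g)\ge\frac1{4s}. \tag{2}$$
This definition applies to all features, including those outside $M$.

---

**Algorithm 1: ReweightTree**

1. Give every classifier weight 1, and repeat steps 2–6.
2. Let $z$ be the normalized weights.
3. For each $t$, draw $v$ classifiers independently from $\mathcal G_t$ in proportion to $z$. Redraw until they form a net $U_t$.
4. Form $M$ by drawing $q$ features independently from $(z_t)$.
5. Run Grow$(S)$. If it finishes, return its tree.
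6. Otherwise it is stuck at some $G$. Let $Q$ be the set of suspects for $H_G$. If $z(Q)\le1/(2s)$, double all weights in $Q$.

**Subroutine: Grow$(G)$**

7. If no term is active at $G$, make $G$ a leaf and return.
8. Choose $t\in M$ with $\Gamma_{H_G}(t)\ge p(t)/8$. If there is none, abandon the tree and report that it is stuck at $G$.
9. Split $G$ into its nonempty intersections with the $U_t$-cells, and call Grow on each.

---

The split in step 9 is carried out by binary nodes from $U_t$, skipping any classifier that is constant on the current set. It costs at most $c(t)$.

**During Prediction:** An example descends the tree, acquiring each feature when it is first needed. It receives the most frequent training label at its leaf.

### 2.2 Bounding the Cost of the Tree

The dictionary has at most $qv$ classifiers, so $N_U\le N$. We first show that the potential detects impurity and that its range is governed by $N$.

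**Lemma 2.1.** *Let $G$ be a union of $U$-cells.*

*(a) If no term is active at $G$, then $G$ is $\eta$-pure.*

*(b) If some term is active, then $(\eta/2)^b\le P(G)\le(4kN^3/\eta)^b$.*

*(c) For $X\subseteq G$ we have $P(X)\le P_G(X)$. If $X$ is pure, then $P_G(X)=0$.*

**Proof.** (a) Suppose $G$ is not $\eta$-pure. By the arity bound and monotonicity, there is a nonempty set $J$ of at most $b$ classes present in $G$ such that the counts $\lceil(1-\eta)n_G^j\rceil$, $j\in J$, are impure.

Fix $j\in J$, and let $h$ be the largest class-$j$ count of a cell inside $G$. Then $h\le n_G^j\le N_Uh$. The interval $[(1-\eta)n_G^j,\,(1-\eta/2)n_G^j]$ has length at least $\eta h/2$. It therefore contains a number $i\eta h/2$ with $1\le i\le2N_U/\eta$. Let $a_j$ be the ceiling of that number. Then $e=(j,a_j)$ is a condition, and
$$\lceil(1-\eta)n_G^j\rceil\le a_j\le n_G^j,\qquad a_j-1<(1-\eta/2)n_G^j.$$
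Since $2a_j\ge n_G^j$, the set $W_e$ contains every class-$j$ example of $G$. Hence $e$ is active. By monotonicity, these conditions form an active term.

(b) An active condition satisfies $|G\cap W_e|\ge a$ and
$$|G\cap W_e|-a+1>\tfrac{\eta}{2}\,|G\cap W_e|. \tag{3}$$
Also $|W_e|\le2aN$. Thus $\eta/2\le\sigma_e(G)\le2N$. There are at most $2kN^2/\eta$ conditions, so there are at most $(2kN^2/\eta)^b$ terms. Both bounds follow.

(c) Every term active at $X$ is active at $G$. If a term has a positive product at $X$, then $n_X^j\ge a_j$ for each of its conditions, so $X$ is impure. ∎

The function $H_G$ depends on the sampled dictionary. To analyze the sampling, we place it in a class that does not.

**Definition.** A function on subsets of $S$ is *smooth* if it is a convex combination of products of at most $b$ factors $X\mapsto[1-\nu(S\setminus X)]_+$, where each $\nu$ is a nonnegative measure on $S$ of total mass at most $2/\eta$.

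**Lemma 2.2.** *Each $H_G$ is smooth. Every smooth $H$ is monotone, takes values in $[0,1]$, and satisfies*
$$1-H(X\cap Y)\le(1-H(X))+(1-H(Y)). \tag{4}$$
*Moreover, there is a measure $\nu_H$ of mass at most $2b/\eta$ with $1-H(S\setminus X)\le\nu_H(X)$ for all $X$.*

**Proof.** For a condition $e$ active at $G$, let $\nu$ be the counting measure on $G\cap W_e$ divided by $|G\cap W_e|-a+1$. Its mass is at most $2/\eta$ by (3), and
$$\sigma_e(X\cap G)/\sigma_e(G)=[1-\nu(S\setminus X)]_+.$$
Weighting each active term by its share of $P(G)$ shows that $H_G$ is smooth.

Each factor is a convex nondecreasing function of $\nu(X)$, so it is monotone and supermodular. Products of nonnegative functions preserve these two properties. Indeed, the increment of $ff'$ on adding $x$ to $X$ is
$$f(X\cup x)\,\big(f'(X\cup x)-f'(X)\big)+f'(X)\,\big(f(X\cup x)-f(X)\big),$$
which is nonnegative and nondecreasing in $X$. Hence
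$$H(X)+H(Y)\le H(X\cap Y)+H(X\cup Y)\le H(X\cap Y)+1,$$
which is (4).

For the last claim, use $1-\prod_i y_i\le\sum_i(1-y_i)$ for $y_i\in[0,1]$. Obtain $\nu_H$ by summing the measures within each product and averaging over the products. ∎

The next lemma is the only place where the structure of $D^*$ is used.

**Lemma 2.3.** *For every $G$ with $P(G)>0$, some classifier of $D^*$ is a suspect for $H_G$.*

**Proof.** Write $H=H_G$. Descend $D^*$, taking the branch $g(x_t)$ at each classifier $g\in\mathcal G_t$. Let $L$ be the set of examples at the leaf reached. Since $L\cap G$ is pure, Lemma 2.1(c) gives $H(L)=0$.

Let $t$ and $g$ range over the distinct features and classifiers on this path. An example that lies in every $V_t$ and in no $X_g$ follows the path, so
$$L\supseteq\bigcap_tV_t\cap\bigcap_g(S\setminus X_g).$$
If no classifier on the path is a suspect, then monotonicity, (4) and (2) give
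$$1=1-H(L)\le\sum_t\Gamma_H(t)+\sum_g\big(1-H(S\setminus X_g)\big)\le\frac14\sum_tp(t)+\frac{s}{4s}\le\frac34,$$
a contradiction. ∎

Fix $z$ and the nets. We call $M$ *good* if the following holds for every smooth $H$. Whenever the features with $\Gamma_H(t)\ge p(t)/4$ have total weight $\sum z_t\ge1/(4s)$, the set $M$ contains a feature with $\Gamma_H(t)\ge p(t)/8$. The next lemma is proved in the Appendix.

**Lemma 2.4.** *Each attempt in step 3 produces a net with probability at least $1/2$. For any fixed $z$ and nets, $M$ is good with probability at least $1/2$.*

We can now prove our main result.

**Theorem 2.5.** *Let $F$ be count-based with arity $b$, and let the instance have dimension at most $d$. Suppose some tree with pure leaves has at most $s$ distinct classifiers and max-cost at most $T$. Then ReweightTree returns a tree $D$ with $\eta$-pure leaves and*
$$Cost(D)\le8\Big(1+b\ln\frac{8kN^3}{\eta^2}\Big)\,T,\qquad\text{where } N\le\min\big\{n,\ (bsd/\eta)^{O(d)}\big\}.$$
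*The tree has at most $N$ leaves and $(bsd/\eta)^{O(1)}$ distinct classifiers. The expected running time is polynomial in the input size, $n^b$ and $1/\eta$.*

**Proof.** *The returned tree.* Every set passed to Grow is a union of $U$-cells. A chosen feature has positive gain, so it splits its set properly. Grow therefore terminates, and a finished tree has at most $N$ leaves. These are $\eta$-pure by Lemma 2.1(a). All classifiers come from $U$, and $|U|\le qv=O(\zeta^9)$.

Let $G_0\supset\dots\supset G_l$ be the calls along one path, with $l\ge1$. Let $t_i$ be the feature chosen at $G_i$, and let $\Gamma_i$ be its gain. By Lemma 2.1(c),
$$P(G_{i+1})\le P_{G_i}(G_{i+1})\le(1-\Gamma_i)P(G_i)\le e^{-\Gamma_i}P(G_i).$$
Step 8 ensures $c(t_i)\le Tp(t_i)\le8T\,\Gamma_i$. Hence
$$\sum_{i<l}c(t_i)\le8T\Big(1+\ln\frac{P(G_0)}{P(G_{l-1})}\Big)\le8T\Big(1+b\ln\frac{8kN^3}{\eta^2}\Big).$$
The first inequality bounds the last gain by 1 and telescopes the others. The second is Lemma 2.1(b).

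*A good sample makes progress.* Suppose $M$ is good and Grow is stuck at $G$. Write $H=H_G$. No feature of $M$ has gain at least $p(t)/8$, and $H$ is smooth. So the suspects of the first kind in (2) have weight less than $1/(4s)$.

For the second kind, Lemma 2.2 and (1) give
$$\sum_gz(g)\big(1-H(S\setminus X_g)\big)\le\sum_t\sum_{x\in V_t}\nu_H(x)\,z\{g\in\mathcal G_t:g(x)\ne g(x_t)\}\le\frac{2b}{\eta}\,\delta=\frac1{16s^2}.$$
By Markov's inequality, these suspects have weight at most $1/(4s)$. Thus $z(Q)\le1/(2s)$, and step 6 doubles the weights in $Q$. By Lemma 2.4, whatever happened earlier, each round returns a tree or doubles with probability at least $1/2$.

*There are few doublings.* A doubling multiplies the total weight by at most $1+1/(2s)$. By Lemma 2.3, it doubles the weight of one of the at most $s$ classifiers of $D^*$. After $i$ doublings,
$$2^{i/s}\le|\mathcal G|\,e^{i/(2s)},$$
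so $i\le6s\ln|\mathcal G|$. The expected number of rounds is therefore at most $12s\ln|\mathcal G|+2$.

We may assume $s,d,b\le n$. There are at most $n$ distinct conditions, hence at most $n^b$ terms, and (1) can be checked over all pairs of examples. Each round thus takes expected polynomial time. ∎

### 2.3 Count-Based Impurity Functions

We first turn $\eta$-purity into exact purity.

**Lemma 2.6.** *Suppose every impure set has an impure subset with at most $r$ examples of each class. If $\eta=1/(r+1)$, then every $\eta$-pure set is pure.*

**Proof.** The integer function $y\mapsto y-\lfloor\eta y\rfloor$ is nondecreasing and equals $y$ for $0\le y\le r$. The deletion therefore leaves at least $\min(n_G^j,r)$ examples of each class $j$. If $G$ is impure, so is what remains. ∎

The value $r=n$ is always valid. For an integer $\alpha\ge0$, the threshold-Pairs impurity of Nan et al. is
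$$F_\alpha(G)=\sum_{i\ne j}\big[[n_G^i-\alpha]_+[n_G^j-\alpha]_+-\alpha^2\big]_+.$$
It has arity 2, and $r=\alpha^2+\alpha+1$ is valid. Indeed, both factors of a positive summand are at least 1. If capping the counts at $r$ changes a factor, that factor becomes $\alpha^2+1$, so the summand stays positive. Taking the smaller of the two values of $r$ in Theorem 2.5 gives the following.

**Corollary 2.7.** *For $F_\alpha$, ReweightTree returns in expected polynomial time a tree whose leaves have impurity exactly zero and whose max-cost is*
$$O\big(\min\{\log n,\ d\log(sd(\alpha+2))+\log k\}\big)\cdot T.$$
*The tree has at most $(sd(\alpha+2))^{O(d)}$ leaves.*

The other impurities of Nan et al. are covered as well. Their Powers functions have the same pure sets as $F_0$. Their polynomial impurities have $r=1$ and arity at most the degree.

Theorem 2.5 does not need supermodularity. Let $I(G)$ be $|G|$ times the Gini index, the entropy or the error rate of $G$. In each case $I(G)$ is the least total loss of a constant prediction under a nonnegative loss, so it is monotone. For any $\beta\ge0$, the function $[I(G)-\beta]_+$ is then count-based with arity $k$. For fixed $k$, we obtain $\eta$-pure leaves at ratio $O(d\log(sd/\eta))$, whatever the value of $\beta$.

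### 2.4 Discussion of the Algorithm

**Unknown parameters.** Try every $d\le\log_2n$, every $s\le n$, and every $T=2^ic(t)$ with $0\le i\le\lceil\log_2m\rceil$. If $D^*$ has an internal node, one such $T$ lies between $Cost(D^*)$ and $2\,Cost(D^*)$. Stop each run at twice its expected-time bound, and repeat it $R$ times. Every finished run has $\eta$-pure leaves, since Lemma 2.1(a) does not depend on these guesses. With probability at least $1-2^{-R}$, the cheapest output meets the cost bound for the most favorable $D^*$, up to a factor 2.

**Unseen examples.** Suppose $\mathcal G$ is a fixed finite family with dimension at most $d$ on the whole input space. Suppose also that the labels are given by a tree with $s$ classifiers whose paths cost at most $T$. Run the algorithm with $F_0$ on an i.i.d. sample, and put $u=qv=(sd+1)^{O(1)}$.

The output fits the sample and computes one of at most $(|\mathcal G|+1)^uk^{(u+1)^d}$ functions. By the usual union bound (Blumer et al., 1987), with probability at least $1-\beta$ its error is at most
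$$\frac{u\ln(|\mathcal G|+1)+(u+1)^d\ln k+\ln(1/\beta)}{n}.$$
Every path is followed by a training example, so the cost bound holds for all inputs. The error thus tends to zero while the cost bound stays fixed.

**General admissible impurities.** For these, the no-reuse assumption can be removed directly. Replace each $\mathcal G_t$ by one multiway classifier whose outcomes are the $\mathcal G_t$-cells. Any tree can then be simulated at no greater cost without repeating a feature, and the theorem of Nan et al. applies. However, Proposition 3.2 shows that the dependence on $n$ cannot be removed in this generality.

## 3 Lower Bounds

**The greedy tree depends on $n$.** We adapt the standard bad example for greedy set cover (Johnson, 1974). Class 1 is an array with two rows and $2^h-1$ columns. Its columns are divided into blocks of sizes $1,2,\dots,2^{h-1}$. Class 2 is a single example outside the array. Each row and each block is a unit-cost feature, with its indicator as the only classifier.

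Here $d\le2$, and the two rows give $s=T=2$ for $F_0$. When the $i$ smallest blocks remain, the largest of them removes $2^i$ examples, while a row removes $2^i-1$. The greedy rule of Nan et al. therefore reads all $h=\log_2(n+1)-1$ blocks. Our tree has cost $O(1)$.

**The order $d\log s$ is optimal.** The following theorem is proved in the Appendix.

**Theorem 3.1.** *Fix $d\ge3$ and $\gamma>0$. Given $s$, $T$ and an instance with two classes, unit costs, impurity $F_0$ and dimension at most $d$, it is NP-hard to distinguish between these cases:*

- *Some tree with pure leaves has at most $s$ classifiers and max-cost at most $T$.*
- *Every tree with pure leaves has max-cost greater than $(d-1-\gamma)\,T\ln s$.*

**Admissibility alone is not enough.**

**Proposition 3.2.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial-time algorithm for all admissible impurities has a ratio bounded by a computable function of $s$, even when $d=1$ and $k=2$.*

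**Proof.** Given a graph, let its vertices form class 1, and add an example $x_0$ of class 2. Each vertex has a unit-cost feature whose only classifier is the indicator of that vertex. Thus $d=1$.

Let $F(G)$ count the vertices whose closed neighborhood, together with $x_0$, lies in $G$. This is a sum of fewer than $n$ functions $\mathbf 1[A\subseteq G]$, where each $A$ meets both classes. Hence $F$ is admissible.

In a tree with pure leaves, the vertices tested on the path of $x_0$ form a dominating set. Conversely, a dominating set of size $s$ gives such a tree with $s$ classifiers and cost at most $s$. Karthik et al. (2019) show that, unless $\mathrm{FPT}=\mathrm W[1]$, no fixed-parameter algorithm approximates a size-$s$ dominating set within any computable function of $s$. ∎

## 4 Conclusion and Future Work

For the impurities used in feature-budgeted forests, the factor $\log n$ can be replaced by a quantity of order $d\log s$ when $s\ge d$, and this order is optimal. The resulting tree also has size independent of the sample.

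When $d\log s$ is comparable to $\log n$, we recover only the earlier order of growth, with a larger constant. One can then run both algorithms and keep the cheaper tree. Our results are theoretical, and the dictionary size has not been optimized. For threshold-Pairs, the bound for $\eta$-pure leaves does not depend on $\alpha$, but the bound for exactly pure leaves does. We leave open whether that dependence can be removed.

## Appendix

**Double sampling.** We use the following form of the argument of Haussler and Welzl.

**Lemma A.1.** *Let $\mu$ be a distribution on a finite set, and consider a collection of pairs $(A,B)$ of its subsets. Suppose that for each $Y$ with $|Y|\le2l$ there is a family $\mathcal F_Y$ of at most $R$ sets such that every pair has some $C\in\mathcal F_Y$ with $A\cap Y\subseteq C\subseteq B$. If $l\ge8/\epsilon$, then the probability that $l$ independent draws avoid $B$ for some pair with $\mu(A)\ge\epsilon$ is at most $2R\,2^{-\epsilon l/2}$.*

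**Proof.** Suppose the first sample avoids $B$ for such a pair, and draw a second sample of size $l$. By Chebyshev's inequality, with probability at least $1/2$ the second sample has at least $\epsilon l/2$ draws in $A$. Let $Y$ be the set of all elements drawn. In that event, some $C\in\mathcal F_Y$ contains at least $\epsilon l/2$ draws of the second sample and none of the first.

Pair the $i$th draws of the two samples, and condition on the unordered pairs. This fixes $Y$. The orders within the pairs are independent and uniform, so a given $C$ has the stated property with probability at most $2^{-\epsilon l/2}$. A union bound finishes the proof. ∎

**Proof of Lemma 2.4.** *Nets.* Apply Lemma A.1 on $\mathcal G_t$ with $\mu=z/z_t$, $l=v$, $\epsilon=\delta$, and the sets $A=B=\{g:g(x)\ne g(y)\}$. The intersection of such a set with $Y$ is determined by the $Y$-cells of $x$ and $y$. The failure probability is therefore at most
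$$2(2v+1)^{2d}\,2^{-\delta v/2}.$$
We have $\zeta\ge2$ and $\delta v/2\ge C_1d\zeta/64$. For a large absolute constant $C_1$, it follows that $v\ge8/\delta$ and that this probability is at most $1/2$.

*Features.* Apply Lemma A.1 with $\mu=(z_t)$, $l=q$, $\epsilon=1/(4s)$, and, for each smooth $H$, the pair
$$A_H=\{t:\Gamma_H(t)\ge p(t)/4\},\qquad B_H=\{t:\Gamma_H(t)\ge p(t)/8\}.$$
Fix a set $Y$ of at most $2q$ features. Call the cells of $\bigcup_{t\in Y}U_t$ *atoms*. There are at most $K=(2qv+1)^d$ atoms. Let $\mathcal V$ consist of the $U_t$-cells for all $t\in Y$. Each member of $\mathcal V$ is a union of atoms, and $|\mathcal V|\le2qK\le K^2$.

Put $\theta=\eta/(64bs)$ and $\ell=\lceil\theta^{-2}\ln(2K)\rceil$. Since $2K^2e^{-2\ell\theta^2}<1$, Hoeffding's inequality gives the following fact. For any distribution on functions $\mathcal V\to[0,1]$, some average of $\ell$ functions from its support is everywhere within $\theta$ of the mean. We use this fact twice.

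First, replace a smooth $H$ by an unweighted average of $\ell$ of its products. This changes its values on $\mathcal V$ by at most $\theta$. Pad each product to exactly $b$ factors using zero measures.

Second, for each measure $\nu$ in these products, regard $\eta\nu/2$ as a probability distribution on the atoms and one extra point, which carries the missing mass. Replace it by an empirical distribution on $\ell$ points. This changes $\nu(S\setminus V)$ by at most $2\theta/\eta$ for every $V\in\mathcal V$. As all factors lie in $[0,1]$, each product changes by at most $2b\theta/\eta$.

The resulting function $H'$ is specified by $b\ell^2$ points, so there are at most $R=(K+1)^{b\ell^2}$ possibilities for it. For every $t\in Y$,
$$|\Gamma_H(t)-\Gamma_{H'}(t)|\le\theta+\frac{2b\theta}{\eta}\le\frac1{16s}\le\frac{p(t)}{16}.$$
Hence $C=\{t\in Y:\Gamma_{H'}(t)\ge3p(t)/16\}$ satisfies $A_H\cap Y\subseteq C\subseteq B_H$.

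By Lemma A.1, the set $M$ fails to be good with probability at most $2R\,2^{-q/(8s)}$. Finally,
$$\ln R=O\big(b^5s^4\eta^{-4}d^3\ln^3(2qv)\big)=O\big(\zeta^5s^{-1}\ln^3(2qv)\big),$$
whereas $q/(8s)\ge C_2\zeta^6/(8s)$. For a large absolute constant $C_2$, we have $q\ge32s$, and the failure probability is at most $1/2$. ∎

**Proof of Theorem 3.1.** Fix a small $\epsilon>0$. We use two polynomial-time reductions from SAT.

1. Dinur et al. (2005) produce a $d$-uniform hypergraph $(V,E)$ and a number $\tau$. If the formula is satisfiable, there is a vertex cover of size at most $\tau$. Otherwise every vertex cover has size greater than $(d-1-\epsilon)\tau$.
2. Dinur and Steurer (2014) produce a set system $\mathcal C$ covering a universe $\Omega$, and a number $\kappa$. If the formula is satisfiable, there is a cover of size at most $\kappa$. Otherwise every cover has size greater than $(1-\epsilon)\kappa\ln|\Omega|$.

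Apply both to the same formula. The universe in the second construction grows at least as a fixed power of the formula length. By padding the formula for that reduction only, we may therefore assume $|V|\le|\Omega|^\epsilon$.

Class 1 has an example $(e,f)$ for every edge $e$ and every map $f:e\to\Omega$. Class 2 has one example $x_0$. For each $w\in V$ and $C\in\mathcal C$ there is a unit-cost feature $(w,C)$. It has one classifier for each $o\in C$, equal to 1 exactly on the examples $(e,f)$ with $w\in e$ and $f(w)=o$. Put $s=|V||\Omega|$ and $T=\tau\kappa$.

The instance has polynomial size because $d$ is fixed. Each example is mapped to 1 by at most $d$ distinct functions. A set $U$ with $2^{|U|}$ cells consists of distinct functions that all equal 1 on some example. So the dimension is at most $d$.

Suppose the formula is satisfiable, and take a vertex cover $V'$ and a set cover $\mathcal C'$ of the promised sizes. For each $w\in V'$ and $o\in\Omega$ in turn, test whether $f(w)=o$, using a feature $(w,C)$ with $o\in C\in\mathcal C'$. Skip any test that is constant on the remaining examples. A positive answer leads to a leaf containing only class 1, and only $x_0$ survives all the tests. This tree has at most $s$ classifiers and max-cost at most $T$.

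Suppose the formula is unsatisfiable, and take any tree with pure leaves. Let $\mathcal C_w$ consist of the sets $C$ such that feature $(w,C)$ is on the path of $x_0$. The vertices $w$ for which $\mathcal C_w$ covers $\Omega$ form a vertex cover. Otherwise, on some edge $e$ we could choose every $f(w)$ outside $\bigcup\mathcal C_w$, and $(e,f)$ would reach the leaf of $x_0$. Since $\ln s\le(1+\epsilon)\ln|\Omega|$, the path of $x_0$ costs more than
$$(d-1-\epsilon)\tau\cdot(1-\epsilon)\kappa\ln|\Omega|\ \ge\ \frac{(d-1-\epsilon)(1-\epsilon)}{1+\epsilon}\;T\ln s.$$
For small enough $\epsilon$, this exceeds $(d-1-\gamma)\,T\ln s$. ∎
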